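# Square-root step counts for Newton descent on a static self-concordant function

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton descent on one fixed self-concordant function is known to separate $N$ unit vectors of margin $\rho>0$ in $O(N\log(N/\rho))$ steps, while path following needs $O(\sqrt N\log(N/\rho))$. We show that a better static function closes this gap. With one more variable and two more logarithms, Newton descent from a prescribed start needs $O(\sqrt N\log(N/\rho))$ full steps. A second function gives the same count, times $\log N$, for the textbook damped step. Both constructions apply to any self-concordant barrier. A third function, which requires a lower bound on $\rho$, has Newton decrement at least $N^{1/4}$ at every point of its domain that is not a solution. It gives the exponent $3/4$ without following any path.

## 1 Introduction

Linear programming reduces to linear separation: given $A\in\mathbb R^{N\times M}$ with unit rows, find $x$ with $Ax>0$. We assume that $N\ge4$ and that the margin $\rho=\max_{\|x\|_2=1}\min_i(Ax)_i$ is positive. Write $Q=AA^T$. The source paper [S] solves this problem by damped Newton descent on

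$$F(v)=\tfrac12v^TQv-\sum_{i=1}^N\log v_i. \tag{1}$$

Its attraction is that the function is *static*: no parameter is updated during the run. The price is a bound of $O(N\log(N/\rho))$ steps. Path following, which changes the function at every step, has $\sqrt N$ in place of $N$ [14, 12], including for (1) [6].

The same price appears elsewhere. Karmarkar's algorithm is Newton descent on a fixed barrier after a projective map [1]. The Iri–Imai method [5] and the damped scheme in Nesterov's recent work [11] also use fixed convex functions. To our knowledge, every previous general bound for such methods is at least linear in the number of constraints, or in the barrier parameter. Square-root bounds come from a moving target, as in [4, 6, 12, 14], or from a nonconvex potential with a specially designed direction, as in [7].

This paper shows that a static convex function and an unmodified Newton routine are enough for a square-root bound. The improvement concerns static Newton descent. We do not improve the best running time for linear programming.

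**Required common knowledge** (see [10, Chapter 5], [12], [2, §9.6]):

1. A function $f$ on an open convex set is *self-concordant* if it is $C^3$, has a positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies $|f'''|\le2(f'')^{3/2}$ along every line. This inequality holds for convex quadratics and for $-\log$ of an affine function. It is preserved by sums and by multiplication by a factor at least 1. Write $\|\cdot\|_x$ for the Hessian norm, $\|\cdot\|_x^*$ for its dual, and $\lambda_f(x)=\|\nabla f(x)\|_x^*$ for the Newton decrement.

2. If $r=\|d\|_x<1$, then $x+d$ is in the domain, and
$$(1-r)^2\nabla^2f(x)\preceq\nabla^2f(x+d)\preceq(1-r)^{-2}\nabla^2f(x),$$
$$\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|_x^*\le r^2/(1-r).$$
If $r\le1/2$, then also $f(x+d)\le f(x)+\nabla f(x)^Td+r^2$.

3. If $\lambda=\lambda_f(x)<1$, then $f$ has a minimizer $x^*$, and $\|x^*-x\|_x\le\lambda/(1-\lambda)$.

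4. A Newton step is $x\mapsto x-\alpha\nabla^2f(x)^{-1}\nabla f(x)$. It is *full* if $\alpha=1$ and *damped* if $\alpha=1/(1+\lambda)$. When $\lambda\ge1$, the damped step, exact line search and Armijo backtracking with fixed parameters all decrease $f$ by $\Omega(\lambda)$.

**Theorem 1.** *There are absolute constants $\varepsilon\in(0,1/2]$ and $C$ with the following property. Let $f$ be self-concordant, let $x_0$ be in its domain, and let $\nu\ge2$ satisfy*

$$\nabla f(x)^T(x_0-x)\le\nu\quad\text{for every }x\text{ in the domain}. \tag{2}$$

*Put $g=\nabla f(x_0)$, $\kappa=\nu/\varepsilon^6$, $\eta=\varepsilon^4/\sqrt\nu$ and, for $\tau>0$,*

$$G(x,\tau)=f(x)-\kappa\log\Big(\psi(\tau)+\frac{g^T(x-x_0)}{\kappa}\Big)-\kappa\log\psi(\tau). \tag{3}$$

*Choose one of two cases.*

*(a) Use full steps, $T=\sqrt\nu$ and $\psi(\tau)=\tau^\eta$.*

*(b) Use damped steps, $T=\sqrt\nu\log\nu$ and $\psi=\Psi/\Psi(1)$, where*

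$$\Psi(\tau)=\int_0^\infty\frac{\min(\tau,s)\,s^{\eta-2}}{1/\nu+\sin^2(\log s)}\,ds. \tag{4}$$

*Then $G$ is self-concordant. Newton descent on $G$ from $(x_0,1)$ stays in the domain, and its iterates $(x_k,\tau_k)$ satisfy, in the norm of $f$,*

$$\|\nabla f(x_k)-\mu_kg\|_{x_k}^*\le\tfrac1{20}\quad\text{for some }0<\mu_k\le C\exp\big(-k/(CT)\big). \tag{5}$$

*If $f$ has a minimizer $x^*$, then $\lambda_f(x_k)\le1/9$ from step $O(T\log(2+R))$ on, where $R=\|g\|^*_{x^*}$. In case (a), Armijo backtracking with parameter at most $1/2$ accepts every full step.*

Condition (2) holds for every $\nu$-self-concordant barrier. By convexity, it also holds whenever $\nu\ge f(x_0)-\inf f$. The function $G$ is unbounded below in $\tau$, and only $x_k$ is used in the output.

**Theorem 2.** *Apply Theorem 1 to $f=F$, with start $v_0=\mathbf 1/N$ and $\nu=N+1$. The resulting $G$ requires no knowledge of $\rho$. One has $\lambda_F(v_k)<1$ after*

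- *$O(\sqrt N\log(N/\rho))$ full steps in case (a);*
- *$O(\sqrt N\log N\log(N/\rho))$ damped steps in case (b).*

*One full Newton step on $F$ then gives $v>0$ with $AA^Tv>0$.*

These two theorems prescribe the start and the step rule. The next one allows any start and all three rules of item 4.

**Theorem 3.** *Let $0<\delta\le\rho/(16N^{3/2})$, $p=\log N$, $s=Qv+\delta\mathbf 1$ and $w_i=v_is_i$. On $\{v>0,\ s>0\}$ the function*

$$W(v)=49p^2\Big[\sum_i(w_i-\log w_i)+\frac Np\log\sum_iw_i^{-p}\Big] \tag{6}$$

*is positive and self-concordant. At every point of this domain,*

$$AA^Tv>0\qquad\text{or}\qquad\lambda_W(v)\ge\tfrac78N^{1/4}\sqrt{\log N}.$$

*Hence any rule of item 4, started at any $v_0$ in the domain, finds a solution in $O\big(W(v_0)/(N^{1/4}\sqrt{\log N})\big)$ steps. For $v_0=\delta\mathbf 1/(2N)$ this is $O(N^{3/4}\log^{3/2}N\,\log(1/\delta))$.*

Appendix A treats conic programs in Karmarkar's form. Appendix B replaces $\sqrt N$ by $\sqrt M$, up to logarithms, when a lower bound on $\rho$ is known.

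Several ingredients are classical. The path $\nabla f(x)=\mu\nabla f(x_0)$ is the auxiliary path of [12], and the heavily weighted logarithm in (3) is Renegar's [14]. Smoothing methods for equations also treat a homotopy parameter as an unknown [13]. Potentials built on the smallest complementarity product, or on a soft maximum, appear in [15] and [3].

The new ingredient in Theorem 1 is the concave *clock* $\psi$. It lets Newton's method itself advance the path parameter while $G$ stays self-concordant. Damping creates a difficulty: fast progress needs $\lambda$ of order $\sqrt\nu$, but such a step removes only a fraction $1/\lambda$ of the centering error. The clock (4) resembles a polygon with rounded corners. Along an edge $\lambda$ is large and the iterate advances. At a corner $\lambda$ falls to a constant and the error is corrected.

## 2 Proof

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$ independent of $\varepsilon$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. The constant $\varepsilon$ is chosen last, small enough for finitely many such estimates. Note that

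$$\sqrt\kappa\,\eta=\varepsilon,\qquad\kappa\eta=\sqrt\nu/\varepsilon^2.$$

### 2.1 The clock

Put $u=\log\tau$ and

$$D(u)=\sqrt{1/\nu+\sin^2u},\qquad m(u)=\frac{\tau|\psi''(\tau)|}{\psi'(\tau)}=-\frac{d}{du}\log\psi'(\tau).$$

The function $D$ is $\pi$-periodic and 1-Lipschitz, with values in $[\nu^{-1/2},\sqrt{3/2}]$. Moreover,

$$\int_0^\pi\frac{du}{D^2}=\frac{\pi\sqrt\nu}{\sqrt{1+1/\nu}}\asymp\sqrt\nu,\qquad\int_0^\pi\frac{du}{D}\lesssim\log\nu. \tag{7}$$

**Lemma 1.** *In both cases $\psi$ is smooth, increasing and strictly concave, and*

$$\psi\asymp\tau^\eta,\qquad\psi'\asymp\eta\tau^{\eta-1},\qquad(\psi'''/\psi'')^2\le\kappa|\psi''|/\psi. \tag{8}$$

*In case (a), $m\asymp1$. In case (b), $m\asymp1/(\sqrt\nu D^2)$.*

*Proof.* In case (a), the first two estimates and $m=1-\eta$ are immediate. In case (b), $\Psi''=-\tau^{\eta-2}/D(u)^2$, and

$$\Psi'=\tau^{\eta-1}\int_0^\infty\frac{\exp(-(1-\eta)s)}{D(u+s)^2}\,ds,\qquad\Psi=\tau\Psi'+\tau^\eta\int_0^\infty\frac{\exp(-\eta s)}{D(u-s)^2}\,ds.$$

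Split both integrals into intervals of length $\pi$ and use (7). This gives $\Psi'\asymp\sqrt\nu\,\tau^{\eta-1}$ and $\Psi\asymp\sqrt\nu\,\tau^\eta/\eta$. The estimates for $\psi$, $\psi'$ and $m$ follow.

In both cases $\kappa\tau^2|\psi''|/\psi\asymp\sqrt\nu\,m/\varepsilon^2$. In case (a) this is $\gtrsim\varepsilon^{-2}$, while $\tau|\psi'''/\psi''|\le2$. In case (b) it is $\asymp(\varepsilon D)^{-2}$, while

$$\tau|\psi'''/\psi''|=|\eta-2-2D'/D|\le5/D.$$

So the last inequality of (8) holds for small $\varepsilon$. ∎

### 2.2 Self-concordance of $G$

Let $t_1=\psi(\tau)+g^T(x-x_0)/\kappa$ and $t_2=\psi(\tau)$. Both are concave, so the domain of $G$ is convex. Since $\psi(0^+)=0$, the function $G$ tends to $+\infty$ at the boundary.

Differentiate along a line whose direction has $\tau$-component $\dot\tau$. Put $a_j=\dot t_j/t_j$ and $b_j=|\psi''|\dot\tau^2/t_j$. The second and third derivatives of $G-f$ are

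$$S=\kappa\sum_j(a_j^2+b_j),\qquad\dot S=-\kappa\sum_j(2a_j^3+3a_jb_j)+\kappa(b_1+b_2)\frac{\psi'''}{\psi''}\dot\tau.$$

We have $|a_j|\le\sqrt{S/\kappa}$. By (8), $|\dot\tau\psi'''/\psi''|\le\sqrt{\kappa b_2}\le\sqrt S$. Therefore

$$|\dot S|\le(3/\sqrt\kappa+1)S^{3/2}\le2S^{3/2}.$$

Adding $f$ preserves this inequality and makes the Hessian positive definite.

### 2.3 One Newton step

Write $G(x,\tau)=\Phi(x,\psi(\tau))$, where

$$\Phi(x,z)=f(x)-\kappa\log t-\kappa\log z,\qquad t=z+g^T(x-x_0)/\kappa.$$

The function $\Phi$ is self-concordant. At the current point, with $z=\psi(\tau)$, put

$$q=\frac{g}{t\sqrt\kappa},\qquad e=\nabla_x\Phi=\nabla f(x)-\frac gt,\qquad H=\nabla_x^2\Phi=\nabla^2f(x)+qq^T.$$

The *centering error* is $\beta=\|e\|_{H^{-1}}$. It vanishes at $(x_0,1)$. Note that $\|q\|_{H^{-1}}\le1$.

**Lemma 2.** *Suppose $\tau\ge1$ and $\beta\le1/20$. Then $\theta=t/z$ lies in $[1/2,2]$. Write the Newton direction of $G$ as $(\xi,\sigma\tau)$, and put $y=\sqrt\kappa\,\tau\psi'\sigma/t$. Then*

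$$\xi=-H^{-1}(e+yq),\qquad y\asymp\frac\varepsilon m,\qquad\sigma\asymp\frac1m,\qquad\lambda_G^2\asymp\frac{\sqrt\nu}{\varepsilon^2m}.$$

*Proof.* By item 3, $\Phi(\cdot,z)$ has a minimizer $\bar x$ with $\|\bar x-x\|_H\le1/19$. The corresponding value $\bar t$ satisfies

$$|\bar t/t-1|=|q^T(\bar x-x)|/\sqrt\kappa\le1/19,\qquad\nabla f(\bar x)=g/\bar t.$$

By (2), $\kappa(z-\bar t)=g^T(x_0-\bar x)\le\nu\bar t$. Thus $z\le(1+\varepsilon^6)\bar t$. Monotonicity of the gradient gives

$$0\le(g-\nabla f(\bar x))^T(x_0-\bar x)=\kappa(1-1/\bar t)(z-\bar t).$$

Since $z\ge1$, this excludes $\bar t>z$. The bound on $\theta$ follows.

In the coordinates $(\xi,y)$, the first and second differentials of $G$ are

$$e^T\xi-Py\qquad\text{and}\qquad\xi^T\nabla^2f(x)\xi+(y+q^T\xi)^2+Jy^2,$$

where

$$P=\sqrt\kappa(1+\theta),\qquad J=\theta^2+\theta(1+\theta)\frac{\psi|\psi''|}{\psi'^2}.$$

Lemma 1 gives $\nu^{-1/2}\lesssim m\lesssim\nu^{1/2}$, hence $J\asymp m/\eta\gtrsim\varepsilon^{-4}$. Solving the Newton equations gives the stated $\xi$, together with

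$$y=\frac{P+q^TH^{-1}e}{J+1-q^TH^{-1}q},\qquad\lambda_G^2=\beta^2+y\,(P+q^TH^{-1}e). \tag{9}$$

Therefore $y\asymp\sqrt\kappa\,\eta/m=\varepsilon/m$ and $\sigma\asymp y/\varepsilon$. Finally, $Py\asymp\sqrt\nu/(\varepsilon^2m)\gtrsim\varepsilon^{-2}$, which dominates $\beta^2$. ∎

The next lemma includes the rounding tolerances used in Section 3.

**Lemma 3.** *Under the assumptions of Lemma 2, let $0<\alpha\le1$ and $h=\alpha y\le1/100$. Suppose*

$$\|x_+-x-\alpha\xi\|_H\le h,\qquad\alpha\sigma/2\le\tau_+/\tau-1\le\alpha\sigma. \tag{10}$$

*Then $(x_+,\tau_+)$ is in the domain, and $\beta_+\le(1-\alpha/2)\beta+4h$.*

*Proof.* Since $\psi$ is increasing and concave, $z_+-z=th'/\sqrt\kappa$ for some $h'\in[0,h]$. The displacement $d=(x_+-x,\ z_+-z)$ has $\Phi$-norm

$$r\le\alpha\beta+2h+h'\sqrt{1+\theta^2}\le\alpha\beta+5h\le1/10.$$

So the new point is in the domain. The $x$-component of $\nabla\Phi+(\nabla^2\Phi)d$ is

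$$(1-\alpha)e-(h-h')q+H(x_+-x-\alpha\xi).$$

Its $H^{-1}$-norm is at most $(1-\alpha)\beta+2h$. Apply item 2 to $\Phi$ and restrict to directions with zero $z$-component:

$$\beta_+\le\frac{(1-\alpha)\beta+2h}{1-r}+\frac{r^2}{(1-r)^2}\le(1-\alpha)\beta+2.3h+0.2r.$$

Substituting $r\le\alpha\beta+5h$ finishes the proof. ∎

### 2.4 Complexity

We prove by induction that $\tau_k\ge1$ and $\beta_k\le1/20$. Assume this for all $j<k$, and put $\Delta_j=u_{j+1}-u_j$.

In case (a), $\alpha_j=1$ and $\sigma_j\asymp1$, so $\Delta_j\asymp1$.

In case (b), Lemmas 1 and 2 give $1+\lambda_G\asymp\sqrt\nu D(u_j)/\varepsilon$. Therefore

$$\Delta_j\asymp\alpha_j/m(u_j)\asymp\varepsilon D(u_j). \tag{11}$$

As $D$ is 1-Lipschitz, it changes by at most a factor 2 during this step.

In both cases we obtain

$$h_j\asymp\varepsilon\Delta_j\lesssim\varepsilon,\qquad\alpha_j\asymp\int_{u_j}^{u_{j+1}}m(u)\,du=\log\frac{\psi'(\tau_j)}{\psi'(\tau_{j+1})}. \tag{12}$$

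In particular, Lemma 3 applies. The last expression in (12) telescopes. Hence, for an absolute $c>0$ and every $u\in[u_j,u_{j+1}]$,

$$\prod_{j<i<k}(1-\alpha_i/2)\le\Big(\frac{\psi'(\tau_k)}{\psi'(\tau_{j+1})}\Big)^{2c}\lesssim\exp(-c(u_k-u)).$$

Here we used (8), $\eta\le1/2$ and $\Delta_j\lesssim1$. Unrolling Lemma 3 from $\beta_0=0$ gives

$$\beta_k\le4\sum_{j<k}h_j\prod_{j<i<k}(1-\alpha_i/2)\lesssim\varepsilon\int_0^{u_k}\exp(-c(u_k-u))\,du\lesssim\varepsilon.$$

For small $\varepsilon$ this closes the induction.

**Speed.** In case (a), $u_k\gtrsim k$. In case (b), (11) and (7) give

$$\varepsilon k\lesssim\int_0^{u_k}\frac{du}{D(u)}\lesssim(u_k+\pi)\log\nu.$$

Since $z_k\asymp\exp(\eta u_k)$, both cases give $z_k\gtrsim\exp(c'\varepsilon^5k/T)$ for an absolute $c'>0$.

**Proof of (5).** At step $k$, put $\zeta=q^TH^{-1}e$, so that $|\zeta|\le\beta$. Since $e-\zeta q=\nabla^2f(x)H^{-1}e$,

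$$(\|e-\zeta q\|_x^*)^2=\beta^2-\zeta^2.$$

Also $e-\zeta q=\nabla f(x)-\mu g$, where $\mu=(1+\zeta/\sqrt\kappa)/t\in(0,4/z]$. This proves (5).

**Approach to the minimizer.** Suppose $\mu_kR\le1/20$. The function $f(x)-\mu_kg^Tx$ has decrement at most $1/20$ at both $x_k$ and $x^*$. Its minimizer is therefore within local distance $1/19$ of each. Item 2, used twice, gives $\|g\|_{x_k}^*\le(19/18)^2R$. Thus

$$\lambda_f(x_k)\le\tfrac1{20}+\tfrac1{20}(19/18)^2<\tfrac19.$$

**Backtracking.** In case (a), $\psi|\psi''|/\psi'^2=(1-\eta)/\eta$ and $y=\varepsilon\sigma/\theta$. Then (9) gives $\sigma=1+O(\varepsilon)$ and $\lambda_G^2=(1+O(\varepsilon))Py$. For an exact full step, $z_+-z\ge\eta z\log(1+\sigma)$, so $h'\ge y\log(1+\sigma)/\sigma$. By item 2,

$$G_+-G\le e^T\xi-Ph'+r^2\le1-Ph'\le-(\log2-O(\varepsilon))\lambda_G^2\le-\tfrac12\lambda_G^2.$$

This is the Armijo condition. Theorem 1 is proved. ∎

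### 2.5 Linear separation

For $v\ge0$, pairing $A^Tv$ with an optimal unit separator gives

$$\rho\,\mathbf 1^Tv\le\|A^Tv\|_2. \tag{13}$$

As observed in [S], this implies $F(v)\ge\sum_i(\rho^2v_i^2/2-\log v_i)$, so $F$ has a minimizer $v^*$. It satisfies $Qv^*=1/v^*$ coordinatewise. Hence $\|A^Tv^*\|_2^2=N$ and $\mathbf 1^Tv^*\le\sqrt N/\rho$.

For $v_0=\mathbf 1/N$ we have $\|A^Tv_0\|_2\le1$. Therefore

$$\nabla F(v)^T(v_0-v)\le v^TQ(v_0-v)+N\le N+\tfrac14,$$

and (2) holds. The entries of $g=Qv_0-N\mathbf 1$ lie in $[-N-1,0]$. Since $\nabla^2F(v)\succeq\operatorname{diag}(v)^{-2}$, we get $R\le(N+1)\sqrt N/\rho$. Theorem 1 now gives both step counts.

Suppose $\lambda_F(v)<1$, and let $d$ be the Newton direction of $F$. Then $|d_i|<v_i$, and the Newton equation reads

$$(Q(v+d))_i=\frac{1-d_i/v_i}{v_i}>0.$$

Theorem 2 is proved. ∎

### 2.6 A decrement that is large at every non-solution

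Let $U=W/(49p^2)$. For a direction $\xi$, put

$$a_i=\xi_i/v_i,\qquad b_i=(Q\xi)_i/s_i,\qquad r_i=a_i+b_i,\qquad n_i=a_i^2+b_i^2.$$

Expectations below refer to the distribution $\pi_i=w_i^{-p}/\sum_jw_j^{-p}$. With $\gamma_i=1+N\pi_i-w_i$, the derivatives of $U$ along $\xi$ are

$$U'=-\sum_i\gamma_ir_i,\qquad U''=2\xi^TQ\xi+\sum_i(1+N\pi_i)n_i+Np\operatorname{Var}(r),$$

$$U'''=-2\sum_i(1+N\pi_i)(a_i^3+b_i^3)-3Np\operatorname{Cov}(r,n)-Np^2\,\mathbb E(r-\mathbb Er)^3.$$

**Self-concordance.** Let $K=\max(\|a\|_\infty,\|b\|_\infty)\le\sqrt{U''}$. Since $|r_i-\mathbb Er|\le4K$,

$$|\operatorname{Cov}(r,n)|\le4K\,\mathbb En,\qquad|\mathbb E(r-\mathbb Er)^3|\le4K\operatorname{Var}(r).$$

As $p\ge1$, this gives $|U'''|\le14pKU''\le14p(U'')^{3/2}$. Hence $|W'''|\le2(W'')^{3/2}$. Also $U\ge\sum_i(w_i-2\log w_i)>0$, so $W$ is positive and tends to $+\infty$ at the boundary.

**A lower bound on the decrement.** Every vector $r$ comes from some $\xi$, because $Q+\operatorname{diag}(s/v)$ is positive definite. We use the standard complementarity identity (compare [7])

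$$\sum_iw_ir_i^2=\sum_iw_in_i+2\xi^TQ\xi.$$

Both terms on the right are nonnegative, and $N\pi_{\max}\ge1$. Therefore

$$U''\le\Big(1+\frac{3pN\pi_{\max}}{w_{\min}}\Big)\sum_iw_ir_i^2.$$

Choose $r_i=\gamma_i/w_i$. Then

$$\frac{\lambda_W^2}{49p^2}=\sup_{\xi\ne0}\frac{(U')^2}{U''}\ge\frac{\sum_i\gamma_i^2/w_i}{1+3pN\pi_{\max}/w_{\min}}. \tag{14}$$

There are three cases.

1. Suppose $w_{\min}\le1/8$, and let $I=\{i:w_i\le8w_{\min}\}$. Outside $I$ we have $\pi_i\le8^{-p}\le N^{-2}$, so $\sum_{i\in I}\pi_i\ge1/2$. The largest $\pi_i$ has its index in $I$. Consequently,
$$\sum_{i\in I}\pi_i^2\ge\max\Big(\pi_{\max}^2,\frac1{4N}\Big)\ge\frac{\pi_{\max}}{2\sqrt N}.$$
On $I$ we have $\gamma_i\ge N\pi_i$. The numerator in (14) is thus at least $N^{3/2}\pi_{\max}/(16w_{\min})$. The denominator is at most $4pN\pi_{\max}/w_{\min}$. The quotient is at least $\sqrt N/(64p)$.

2. Suppose $w_{\min}>1/8$ and some $w_j\ge4N^2$. Then $\gamma_j^2/w_j\ge w_j/4\ge N^2$, and the denominator is at most $25pN$. The quotient is again at least $\sqrt N/(64p)$.

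3. Otherwise $1/8<w_i<4N^2$ for all $i$. Then $\|A^Tv\|_2^2\le\sum_iw_i\le4N^3$, and (13) gives $v_i\le2N^{3/2}/\rho$. Hence $s_i>\rho/(16N^{3/2})\ge\delta$, which means $Qv>0$.

This proves the alternative in Theorem 3. Until a solution is found, item 4 shows that each step decreases the positive function $W$ by $\Omega(N^{1/4}\sqrt p)$.

At $v_0=\delta\mathbf 1/(2N)$ we have $s_i\in[\delta/2,3\delta/2]$, so $\delta^2/(4N)\le w_i\le1$. Thus $W(v_0)=O(p^2N\log(1/\delta))$. Theorem 3 is proved. ∎

## 3 Arithmetic considerations

By (9), a step on $G$ requires solving with $H$ for two right-hand sides and evaluating the scalars $\psi,\psi',\psi''$. The matrix $H$ is a rank-one modification of $\nabla^2f$. The linear algebra therefore costs the same as in [S].

The proof of (5) uses the damped step size only up to a constant factor. Any $\alpha$ between $1/(2+2\lambda_G)$ and $1/(1+\lambda_G)$ works in case (b). As in [S], no exact square root is needed to choose it.

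The iterates of Theorem 2 can also be rounded. The center $\bar v$ of Lemma 2 satisfies $Q\bar v-1/\bar v=g/\bar t$, with $g\le0$ and $\bar t\ge1/2$. Multiplying by $\bar v$ gives $\|A^T\bar v\|_2^2\le N$. It follows that

$$1/\bar v_i\le\sqrt N+2(N+1)\le5N,\qquad\bar v_i\le\sqrt N/\rho.$$

Since $|\bar v_i/v_i-1|\le1/19$, the iterate obeys the same bounds up to a constant, and $\|H\|_2=O(N^2)$. By (11) and (12), $h\gtrsim\varepsilon^2/\sqrt N$.

Rounding $v$ to a grid of width $c/N^2$, for a small absolute $c$, therefore satisfies (10). Rounding $\tau$ down to a floating-point number with an $O(\log N)$-bit mantissa does too. The step counts are unchanged, and each coordinate of $v_k$ occupies $O(\log(N/\rho))$ bits.

## 4 Conclusion

A static function does not force a step count linear in $N$. Full or backtracked Newton steps can match the classical path-following bound, and damped steps can match it up to a logarithm. The absolute constants in Theorem 1 are large, and we make no claim of practical speed.

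Two questions remain open here. One is whether the factor $\log\nu$ can be removed for damped steps. The other is whether a guarantee valid at every point, as in Theorem 3, can have an exponent below $3/4$.

## Appendix A: Conic programming

Let $\mathcal K$ be a proper cone with a $\vartheta$-logarithmically homogeneous self-concordant barrier $B$. Fix an interior point $x_0$ with $c^Tx_0=1$, and put $a=-\nabla B(x_0)$. Consider

$$\min\{c^Tx:\ x\in\mathcal K,\ a^Tx=1\},$$

and assume that its optimal value is zero, attained at $x^\circ$. This is the conic version of Karmarkar's form [8]. We use the standard facts [12]

$$\nabla B(x)^Tx=-\vartheta,\qquad\|x\|_x^2=\vartheta,\qquad-\nabla B(x)^Td\ge\|d\|_x\quad(d\in\mathcal K).$$

They show that $f(x)=B(x)+c^Tx$ satisfies (2) with $\nu=\vartheta+1$. At an iterate $x$, estimate (5) reads

$$\|\nabla B(x)+(1-\mu)c+\mu a\|_x^*\le1/20.$$

Suppose $\mu\le1/2$. Pairing with $x$ gives $c^Tx\le3\vartheta$. Pairing with $x^\circ$ gives $\mu a^Tx^\circ\ge\frac{19}{20}\|x^\circ\|_x$. Since $x-x^\circ/\|x^\circ\|_x\in\mathcal K$, we get $a^Tx\ge19/(20\mu)$.

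The feasible point $x/a^Tx$ therefore has objective value at most $4\vartheta\mu$. Accuracy $\epsilon\in(0,1)$ is reached in $O(\sqrt\vartheta\log(2\vartheta/\epsilon))$ full steps, or $\log(2\vartheta)$ times as many damped steps. The static function does not depend on $\epsilon$.

## Appendix B: Few variables and many constraints

Consider the polytope

$$\mathcal P=\{x\in[-1,1]^M:\ Ax+\delta\mathbf 1\ge0\}.$$

Lee and Sidford [9] construct a $\nu$-self-concordant barrier $B$ for it, with $\nu=O(M\log^5(N+M))$. Assume $0<\delta\le\rho/(5\nu)$, and apply Theorem 1 to $B$ with $x_0=0$.

The polytope contains the Euclidean ball of radius $\delta$ about 0. The barrier inequality $\nabla B(0)^Tx\le\nu$ on $\mathcal P$ therefore gives $\|g\|_2\le\nu/\delta$. The local unit ball at the minimizer $x^*$ lies in the cube, so $R\le\nu\sqrt M/\delta$.

Every point of $\mathcal P$ is within local distance $\nu+2\sqrt\nu$ of $x^*$ [10]. Each slack $(Ax)_i+\delta$ is at least $\rho$ at an optimal unit separator, and is therefore at least $\rho/(4\nu)$ at $x^*$. When $\lambda_B(x_k)\le1/9$, we have $\|x^*-x_k\|_{x_k}\le1/8$, and hence

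$$(Ax_k)_i+\delta\ge\frac89\cdot\frac{\rho}{4\nu}>\delta.$$

So $Ax_k>0$ after $\sqrt M\log^{O(1)}(N+M)\log(1/\delta)$ Newton steps, in either case of Theorem 1. This count assumes access to the exact gradient and Hessian of $B$.
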